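\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{{\sf E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Optimal Entropy Estimates from Insufficient Samplings: The Error to Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine to second order the smallest worst-case r.m.s.\ error with which a Shannon entropy can be estimated from $N$ points in $M$ boxes. If $N/M\to\lambda\in(0,\infty]$ and $N=o(M^2/\ln^5M)$, it is $(M/N)\,\beta/[\ln M+c(\lambda)+o(1)]$. Here $\beta\approx0.227$ is a constant from approximation theory, and $c(\lambda)$ is given by an integral of elementary functions. The second order term has a transition at exactly $2/3$ points per box, above which it is constant. For finite $\lambda$ the optimum is reached by summing one function of the occupation numbers over the boxes.
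\end{abstract}

\maketitle

An entropy estimate from a finite sample has to trade bias against statistical error. Suppose that the number $N$ of points is comparable to the number $M$ of possible outcomes. Then the naive estimate has a worst-case bias of order $M/N$, even after Miller's correction \cite{miller}. Grassberger \cite{grass03} gave an estimator whose bias is known in closed form and is at most $0.1407\ldots\times M/N$ in size. He also found numerically that the bias can be lowered further with oscillating coefficients, at the price of larger fluctuations. Analytic families with this behaviour were given in \cite{schuermann,grass21}.

Paninski \cite{paninski} proved that the total error can tend to zero even when $N/M\to0$, and Valiant and Valiant \cite{valiant} located the threshold at $N\asymp M/\ln M$. The closest earlier results are those of Wu and Yang \cite{wu} and of Jiao, Venkat, Han and Weissman \cite{jiao}. They showed that above this threshold the best worst-case mean squared error is $(M/N\ln M)^2+(\ln M)^2/N$, up to constant factors.

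In this letter we obtain the first two terms of the optimal error exactly. The leading term reflects only the bias. Our main concern is the second term, to which the bias, the variance and the normalization of the probabilities all contribute. Several tools are borrowed. Best approximation, combined with a dual pair of priors, was used in \cite{lepski,cai,wu,jiao}, and in \cite{cai} it gave a sharp leading constant for a Gaussian problem. The duality between additive estimators and two-point bounds, and its study by complex analysis, are developed in \cite{polyanskiy}. The new ingredient is a slow analytic modulation of the best approximation and of its dual measure, which can be optimized exactly.

We keep the notation of \cite{grass03}. The $N$ points fall independently into $M$ boxes with unknown weights $p_i\geq0$. Box $i$ receives $n_i$ points, with mean $z_i=Np_i$, and
\be
 H=-\sum_ip_i\ln p_i=\ln N-\frac1N\sum_iz_i\ln z_i .
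\ee
An overbar denotes an average over the boxes, $L=\ln M$, and $P(n;z)=e^{-z}z^n/n!$. For Poisson distributed $n$, the main result of \cite{grass03} is
\be
 \E[nG_n]=z\ln z+zE_1(2z),\qquad G_n=\psi(n)+(-1)^n\int_0^1\frac{x^{n-1}}{1+x}\,dx, \label{G}
\ee
where $\psi$ is the digamma function and $E_1$ the exponential integral. We want to compute
\be
 R(M,N)=\inf_{\hat H}\,\sup_{p}\,\big(\E[(\hat H-H)^2]\big)^{1/2}.
\ee
Here the sample has exactly $N$ points, and the infimum is over all estimators.

Let $\beta_d$ be the error of the best uniform approximation of $z\ln z$ on $[0,d^2]$ by polynomials of degree at most $d$. It equals $d^2$ times the corresponding error on $[0,1]$. It is known that $\beta=\lim\beta_d$ exists and is finite and positive, and numerically $\beta\approx0.227$ \cite{ibragimov,jiao}.

For $r>1/2$ we always write $t=\sqrt{r^2-1/4}$, so that $|t+i/2|=r$. We define
\be
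 k_0(r)=\frac{2\pi}{\sinh^2\pi r},\qquad k_1(r)=\frac{\pi r}{t\cosh^2\pi t},\qquad q_\eta(r)=\frac{k_0+k_1}{1+\eta r^2},
\ee
with $t=k_1=0$ for $r\leq1/2$. Further,
\be
 \kappa(\eta)=\int_0^\infty\Big[k_0\ln\frac{k_0}{q_\eta}+k_1\ln\frac{k_1}{q_\eta}\Big]dr,\qquad
 c(\lambda)=\max_{\eta\geq0}\,[\kappa(\eta)-\eta\lambda], \label{c}
\ee
and $c(\infty)=\kappa(0)$. We shall prove the following.

\medskip\noindent{\it Let $M\to\infty$, $N/M\to\lambda\in(0,\infty]$, and $N=o(M^2/\ln^5M)$. Then}
\be
 R(M,N)=\frac MN\;\frac{\beta}{\ln M+c(\lambda)+o(1)} . \label{main}
\ee
{\it For $\lambda<\infty$ this is attained by an estimator of the form ${\rm const}-N^{-1}\sum_in_i\phi(n_i)$.}\medskip

We will need the integrals \cite{foot}
\be
 \int k_1=1,\qquad \int\Big(k_0-\frac2{\pi r^2}\Big)=-2,\qquad \int r^2k_0=\int r^2k_1=\frac13,\qquad \int k_1\ln\frac{4t}r=0, \label{ints}
\ee
all taken over $0<r<\infty$. They show that $\lambda_\eta\equiv\kappa'(\eta)=\int r^2q_\eta$ decreases continuously from $2/3$ to $0$. For $\lambda<2/3$ the maximizer $\eta^*$ in Eq.(\ref{c}) thus solves $\lambda_\eta=\lambda$, and $c$ is strictly decreasing. For $\lambda\geq2/3$ we have $\eta^*=0$ and $c(\lambda)=\kappa(0)$, which is about $-0.45$ by numerical quadrature. The numerical values play no role in the proof.

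We first describe the best approximation for $d\to\infty$, and then the modulations. With these we construct the estimator, and finally we show that no estimator does better. Below, $C$ denotes a constant which can change from line to line. Constants may depend on auxiliary functions and parameters that are fixed before $M\to\infty$.

\bigskip

Let $h_d(z)$ be $z\ln z$ minus its best polynomial. Scaled limits of such errors, and their representation by a cosine, have been studied for $|x|^p$ and ${\rm sgn}\,x$ in \cite{lubinsky,eremenko}. We derive what is needed here.

By Rolle's theorem, $z\ln z$ minus a polynomial of degree at most $d$ has at most $d+1$ zeros in $[0,\infty)$, and its derivative has at most $d$. By the alternation theorem, $|h_d|$ therefore reaches $\beta_d$ at exactly $d+2$ points $0=x_0<\dots<x_{d+1}=d^2$. Since $h_d'(0+)=-\infty$, we have $h_d(x_j)=(-1)^j\beta_d$.

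These points are located by a classical comparison. Let $T_d$ be the Chebyshev polynomial of $[-\delta,d^2]$, with a small $\delta>0$ such that none of its $d-1$ interior extrema is an $x_j$. Suppose two consecutive extrema lay in one interval $(x_j,x_{j+1})$. For $\beta'$ slightly below $\beta_d$, one of the functions $h_d\pm\beta'T_d$ would then have three zeros there and one in each of the other $d$ intervals, which is too many. So the extrema lie in different intervals, and $\delta\to0$ gives
\be
 \sqrt{x_{j-1}}\leq d\sin\frac{j\pi}{2d}\leq\sqrt{x_{j+2}},\qquad 1\leq j\leq d-1. \label{inter}
\ee

Next, let $Q$ be the Hermite interpolant of $z\ln z$ at the zeros of a polynomial $\Omega$ of degree at least 3, all lying in $[0,\infty)$. Interpolating under the integral in $z\ln z=\int_0^\infty[\frac x{x+z}-1+\frac z{1+x}]dx$ gives
\be
 z\ln z-Q(z)=\int_0^\infty\frac{\Omega(z)}{\Omega(-x)}\,\frac{x\,dx}{x+z}. \label{interp}
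\ee
The same holds for $\ln z$, with $x\,dx$ replaced by $-dx$. We apply this to $h_d-\beta_d$ and to $h_d+\beta_d$, each of which has $d+1$ zeros when the interior ones are counted twice. We also apply it to $h_d'$, which vanishes at $x_1,\dots,x_d$. The formula for $h_d+\beta_d$ at $z=0$ yields $2\beta_d\leq\int_0^\infty(1+x/x_1)^{-2}dx=x_1$. With Eq.(\ref{inter}) this gives $x_j\geq j^2/C$, uniformly in $d$.

Choose a subsequence of degrees along which every $x_j$ converges, and call the limits again $x_j$. They satisfy $\sqrt{x_j}=j\pi/2+O(1)$. Let $A_0(z)$ and $A_1(z)$ be the products of $1-z/x_j$ over even and over odd $j\geq1$, respectively. In the limit our three formulas become
\be
 \beta-h=zA_0^2\Sigma_0,\qquad \beta+h=A_1^2\Sigma_1,\qquad h'=-A_0A_1\Sigma_2,\qquad
 \Sigma_l(z)=\int_0^\infty\frac{w_l(x)}{x+z}\,dx, \label{three}
\ee
with $w_0=A_0(-x)^{-2}$, $w_1=xA_1(-x)^{-2}$ and $w_2=1/[A_0(-x)A_1(-x)]$.

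To justify the limit, notice that $|1+x/x_j|\geq\max(1,|x|/x_j)$ for $\re x\geq0$. The weights thus decay there faster than any given power, uniformly for large $d$. For $\pm\im z\geq0$ we rotate the integration path to $\pm i[0,\infty)$, where $|x+z|\geq|z|$. Dominated convergence then shows that the best polynomials converge uniformly on circles about the origin. Hence $z\ln z-h(z)$ is entire, $|h|\leq\beta$ on $[0,\infty)$, and $h(x_j)=(-1)^j\beta$. In particular the $x_j$ are distinct. The same rotation gives
\be
 \Sigma_l(z)=\sigma_l/z+O(z^{-2})\quad\text{for }|\arg z|\leq\pi,\qquad \sigma_l=\int_0^\infty w_l\,dx>0.
\ee

Since $w_l>0$, the $\Sigma_l$ have no zeros in the slit plane. Put $z=U^2$ with $\re U>0$, and define
\be
 \Theta(U)=\int_0^U\frac{2\Sigma_2}{\sqrt{\Sigma_0\Sigma_1}}\,dU,\qquad \tilde h=UA_0A_1\sqrt{\Sigma_0\Sigma_1}.
\ee
Eq.(\ref{three}) says that $h^2+\tilde h^2=\beta^2$ and $dh/dU=-\tilde h\,\Theta'$. Therefore $h=\beta\cos\Theta$ and $\tilde h=\beta\sin\Theta$. For large $|U|$ we have $\Theta=2\sigma_2U/\sqrt{\sigma_0\sigma_1}+\theta+O(1/U)$ with a real $\theta$. On the positive axis $\Theta$ increases, so $\Theta(\sqrt{x_j})=j\pi$. This forces $\sigma_2=\sqrt{\sigma_0\sigma_1}$.

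The odd entire function $S(U)=(\sigma_2/\beta)\,UA_0(U^2)A_1(U^2)$ thus equals $U^2[1+O(U^{-2})]\sin\Theta$. Since $S(iu)/i>0$ for $u>0$, we must have $e^{i\theta}=-1$. So for $\re U\geq0$
\be
 h(U^2)=-\beta\cos2U+O\Big(\frac{e^{2|\im U|}}{|U|}\Big),\qquad
 \frac{S(U)}{U^2}=-\sin2U+O\Big(\frac{e^{2|\im U|}}{|U|}\Big). \label{asy}
\ee
The zeros of $S$ are $U_{\pm j}=\pm\sqrt{x_j}$. We write $1/S'(U_j)=(-1)^j\alpha_j$, so that $\alpha_j>0$. Then
\be
 U_{j+1}-U_j\to\frac\pi2,\qquad \alpha_j\sim\frac1{2U_j^2},\qquad
 \int_0^\infty\frac{2u^2\,du}{|S(iu)|}=\beta,\qquad \sum_{j\in\mathbb Z}\alpha_j=1. \label{alpha}
\ee
The first two relations, for $|j|\to\infty$, follow from $\Theta'\to2$. The third is the definition of $\sigma_2$.

For the fourth, integrate $h(U^2)/2\pi iS(U)$ around large right half discs whose arcs pass midway between poles, taking the principal value at $0$. The arcs contribute $o(1)$ by Eq.(\ref{asy}). The residues, with half of that at $0$, add up to $\frac\beta2\sum\alpha_j$. On the imaginary axis only the jump of the logarithm survives, and it gives $\int_0^\infty u^2du/|S(iu)|=\beta/2$.

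This already yields a relative of Eq.(\ref{G}). For $s>0$ the function $z\ln z+[\beta-h(sz)]/s$ is entire and vanishes at $0$. Its product with $e^z$ has Taylor coefficients $n\phi_s(n)/n!$, which defines a sequence $\phi_s$ with
\be
 \E[n\phi_s(n)]=z\ln z+zA_0(sz)^2\int_0^\infty\frac{dx}{(x+sz)A_0(-x)^2}. \label{onesided}
\ee
If $s=1$ and $A_0(z)$ is replaced by $e^{-z}$, the last term becomes exactly $zE_1(2z)$. With the true $A_0$ it lies between $0$ and $2\beta/s$. So the bias keeps its sign, and $0.1407$ is replaced by $2\beta/s$. Adding a constant halves the largest bias. The remaining question is how large $s$ can be made, once the oscillations of $h$ are reshaped to save variance.

\bigskip

For this purpose let $a_0(y)=(1+4y^2)^2e^{-9y^2}$ and $\omega(r)=1-e^{-r^2}$. Notice that $a_0\leq1-\omega$ on the real axis. We call {\it envelope} any function
\be
 a(y)=a_0(y)\exp[\Lambda(y)-\Lambda'(0)y],\qquad \Lambda(y)=\sum_f\ell_f\,(e^{ify}-1), \label{env}
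\ee
where the sum is finite and all $f$ and $\ell_f$ are real. It satisfies $a(-y^*)=a(y)^*$ and $a(y)=1+O(y^2)$. For positive functions $X$ and $V$ we put
\be
 K[X,V]=\int_0^\infty(k_0\ln X+k_1\ln V)\,dr.
\ee
Cauchy's theorem for $\ln a(y)/\sinh^2\pi y$ in the strip $0<\im y<1/2$ gives
\be
 K\big[\,|a(r)|,\;|a(t+i/2)|^2\,\big]=0. \label{sumrule}
\ee
Here we used $r\,dr=t\,dt$ and the integrability of the logarithmic singularity at $i/2$. The same argument applies to the function $a=(\pi y/\sinh\pi y)^2$.

Eq.(\ref{sumrule}) is essentially the only constraint on the moduli of an envelope on the two lines. To be precise, let $X(r)$ be even and smooth for $|r|\neq1/2$, with $X(0)=1$. Let $V(r)$ be smooth for $r>1/2$. Assume that $X\geq e^{-Cr}/C$ and $V\geq te^{-Cr}/C$ for positive arguments, and that $K[X,V]$ converges absolutely. {\it Then for each $\kappa<K[X,V]$ there is an envelope with}
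\be
 |a(r)|\leq X(r),\qquad e^\kappa|a(t+i/2)|^2\leq V(r). \label{fit}
\ee

To see this, consider for small $\delta>0$ the even functions
\[
 u_0(r)=\ln\frac{X}{a_0(r)}-\delta\omega(r),\qquad u_1(t)=\ln\frac{\sqrt V}{|a_0(t+i/2)|}-\delta .
\]
They are bounded below by some $-D$ and tend to $+\infty$ at infinity. Using smooth even cutoffs, lower them to $-D$ near their singular points ($|r|=1/2$ and $t=0$, respectively) and outside a large interval. Continue the results periodically, with a period so large that they stay below $u_0$ and $u_1$.

The Fourier series of these periodic functions converge with two derivatives. We can thus approximate them by cosine polynomials $v_0$ and $v_1$, with $v_0(0)=0$ and with errors at most $\delta\omega$ and $\delta$. Then $\tilde X=a_0e^{v_0}\leq X$ and $\tilde V=|a_0(t+i/2)|^2e^{2v_1}\leq V$. By dominated convergence we can arrange that $K[\tilde X,\tilde V]>\kappa$.

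For each $f>0$ the numbers $\ell_f+\ell_{-f}$ and $\ell_fe^{-f/2}+\ell_{-f}e^{f/2}$ can be prescribed independently. Hence some envelope has $|a(r)|=\tilde X$ and $e^{\tilde\kappa}|a(t+i/2)|^2=\tilde V$, with a constant $\tilde\kappa$. By Eq.(\ref{sumrule}), $\tilde\kappa=K[\tilde X,\tilde V]>\kappa$. This proves Eq.(\ref{fit}).

We shall use the two pairs
\be
 X_1=\frac{k_0}{q_\eta},\quad V_1=\frac{4tk_1}{rq_\eta};\qquad
 X_2=\frac\pi2r^2q_\eta,\quad V_2=\frac{\pi^2}4r^3t\,k_1q_\eta .
\ee
They satisfy
\be
 K[X_1,V_1]=\kappa(\eta),\qquad K[X_2,V_2]=-\kappa(\eta). \label{pairs}
\ee
The first equality follows from the last integral in Eq.(\ref{ints}). The second follows from the first and from Eq.(\ref{sumrule}), because $X_1X_2=|a(r)|$ and $V_1V_2=|a(t+i/2)|^2$ for $a=(\pi y/\sinh\pi y)^2$.

\bigskip

We now construct the estimator. At first we let the $n_i$ be independent Poisson variables with means $z_i$. Fix $\epsilon>0$, $\eta=\eta^*$ and $\kappa=\kappa(\eta)-\epsilon$. Apply Eq.(\ref{fit}) to $X_1+\epsilon\omega$ and $V_1$.

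In the resulting envelope, replace $e^\Lambda$ by $\sum_{j\leq J}\Lambda^j/j!$. For $|\im y|\leq1/2$ this causes a relative change of at most $\delta_J\min(1,|y|^2)$, where $\delta_J\to0$. For large fixed $J$ the new entire function, again called $a$, therefore obeys
\be
 |a(r)|+Y(r)\leq1+\eta r^2+2\epsilon\omega(r),\qquad Y(r)\equiv e^\kappa\frac r{4t}\,|a(t+i/2)|^2, \label{budget}
\ee
with $Y=0$ for $r\leq1/2$. We still have $a(-y^*)=a(y)^*$ and $a=1+O(y^2)$. In the whole plane we now have in addition
\be
 |a(y)|\leq C|y-i/2|^2e^{-|y|^2+C\xi^2},\qquad \xi\equiv\im y-1/2. \label{growth}
\ee

Set $s=L+\kappa$ and $y=\sqrt{z/s}$, and define
\be
 b(z)=\frac{h(sz)}s-\frac\beta{2s}\sum_\pm\,[a(\pm y)-1]\,e^{\mp2isy}. \label{b}
\ee
The sum is even in $y$, so $z\ln z-b(z)$ is entire. Our estimator is
\be
 \hat H=\ln N-\frac1N\sum_{i=1}^Mg(n_i),\qquad g(n)=\frac{d^n}{dz^n}\Big[e^z\big(z\ln z-b(z)\big)\Big]_{z=0}. \label{est}
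\ee
By construction, $\E[g(n)]=z\ln z-b(z)$ exactly.

Consider first the bias, at $z=sr^2\geq0$. Eq.(\ref{asy}) gives $s|b|/\beta\leq|a(r)|+O(1/sr)$. For small $r$ we write instead
\[
 \frac{sb}\beta=\frac h\beta\,\re a+(1-\re a)\Big(\frac h\beta+\cos2sr\Big)-\im a\,\sin2sr .
\]
Since $\im a(r)$ is odd, it is $O(r^3)$. The right side is thus at most $|a|+O(r/s+r^3)$ in modulus. Using this below a small fixed $r$ and the first bound above it, we get for large $s$ and all $r\geq0$
\be
 s|b(z)|/\beta\leq|a(r)|+\epsilon\omega(r)+O(s^{-2}). \label{bias}
\ee

For the variance we compare $g(n)$ with $nG_n$. By Eq.(\ref{G}), for $n\geq1$,
\[
 g(n)-nG_n=-\frac{n!}{2\pi i}\oint_{|z|=n}e^z\,[b(z)+zE_1(2z)]\,\frac{dz}{z^{n+1}} .
\]
The function $ze^{2z}E_1(2z)$ is bounded for $|\arg z|\leq\pi$, so by Stirling's formula the second term contributes $O(\sqrt n)$. In the first term we insert Eqs.(\ref{b}) and (\ref{asy}), with $y=re^{i\varphi}$ and $r=\sqrt{n/s}$. On this circle $|e^{sy^2-2isy}|=e^{n+s/2-2s\xi^2}$. The result is
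\be
 g(n)=nG_n+\frac\beta s\,e^{s/2}\gamma_n+O(\sqrt n), \label{split}
\ee
\be
 \gamma_n=\frac{n!\,e^{-s/2}}{2\pi}\int_0^{2\pi}a(y)\,\frac{e^{sy^2-2isy}}{(sy^2)^n}\,d\varphi
 +O\big(s^{-1/2}e^{-2s(1/2-r)_+^2}\big). \label{gamma}
\ee
For $n=0$, Eq.(\ref{split}) holds with $\gamma_0=-e^{-s/2}$.

By Eq.(\ref{growth}), the main term of Eq.(\ref{gamma}) is at most $Cre^{-r^2}\sqrt s\int[(\re y)^2+\xi^2]e^{-s\xi^2}d\varphi$ for large $s$. On the circle we have $|d\xi|=|\re y|\,d\varphi$ and $|\re y|\leq t+\sqrt{|\xi|}$. Also $\xi^2e^{-s\xi^2}\leq1/s$. Thus
\be
 |\gamma_n|\leq Crte^{-r^2}+Cs^{-1/4}\quad\text{for all }n,\qquad \gamma_n=O(e^{-s/C})\quad\text{for }r\leq0.4. \label{crude}
\ee

Now let $r$ stay in a compact subset of $(1/2,\infty)$. The exponent $s(y^2-2iy)-2in\varphi$ has its largest real part at $y=\pm t+i/2$. Its $\varphi$-derivative vanishes at these two points. Its second derivative there has modulus $4srt$ and real part $-4st^2$. The two contributions are complex conjugate.

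The integral in Eq.(\ref{gamma}) does not depend on the radius. Replacing $n$ by $n+l$, with $l$ fixed, therefore just multiplies the integrand on the same circle by $e^{-2il\varphi}[1+o(1)]$, the factorial included. With $\varphi_0=\arg(t+i/2)$, Laplace's method gives uniformly
\be
 \gamma_{n+l}=\re\big[W_ne^{-2il\varphi_0}\big]+o(1),\qquad |W_n|^2=\frac rt\,|a(t+i/2)|^2. \label{saddle}
\ee
As $4\varphi_0$ stays away from $0$ and $2\pi$, the mean of $\gamma^2$ over $m$ consecutive integers is $|W_n|^2/2+O(1/m)+o(1)$.

Poisson weights vary slowly, $\sum_n|P(n+1;z)-P(n;z)|=O(z^{-1/2})$, and they satisfy $\E[(\sqrt n-\sqrt z)^2]\leq1$. We let first $s\to\infty$ and then $m\to\infty$. Where $t$ is small or $r$ is large we use Eq.(\ref{crude}) instead. This shows that $e^\kappa\E[\gamma_n^2]/2=Y(r)+o(1)$, uniformly in $z=sr^2\geq0$. For $r\leq1/4$ the left side is $O(e^{-s/C})$, by Eq.(\ref{crude}) and the Poisson tail bound. Hence, for large $s$,
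\be
 e^\kappa\,\E[\gamma_n^2]/2\leq Y(r)+\epsilon\omega(r)+O(s^{-2}). \label{var}
\ee

The other terms in Eq.(\ref{split}) are negligible. The Poisson Poincar\'e inequality ${\rm Var}\,f(n)\leq z\E[(f(n+1)-f(n))^2]$ and $G_{n+1}-G_n=O(1/n)$ give ${\rm Var}(nG_n)\leq Cz\ln^2(2+z)$. So these terms add only $O(\sqrt N\ln N)=o(M/s^{3/2})$ to the standard deviation of $\sum g(n_i)$. This is where $N=o(M^2/\ln^5M)$ is needed.

Let ${\cal B}$ and ${\cal V}$ be the box averages of the left sides of Eqs.(\ref{bias}) and (\ref{var}). Both are bounded. Since $e^s=Me^\kappa$,
\be
 \E[(\hat H-H)^2]\leq\Big(\frac{\beta M}{Ns}\Big)^2\big[{\cal B}^2+(2+o(1)){\cal V}+o(1/s)\big]. \label{mse}
\ee
By Eq.(\ref{budget}), and because $\overline{r^2}=N/Ms$ and $Y\leq C\omega$,
\[
 {\cal B}+{\cal V}\leq1+\frac{\eta N}{Ms}+4\epsilon\overline\omega+O(s^{-2}),\qquad {\cal V}\leq C\overline\omega+O(s^{-2}).
\]
On any class of distributions on which $s\overline\omega$ stays bounded we have ${\cal V}=O(1/s)$, and therefore
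\be
 \big(\E[(\hat H-H)^2]\big)^{1/2}\leq\frac MN\,\frac\beta{L+c(\lambda)-\epsilon-4\epsilon s\overline\omega-o(1)}. \label{upper}
\ee
For $\lambda<\infty$ this covers all distributions, since $s\overline\omega\leq N/M$.

For $\lambda=\infty$, where $\eta=0$, we need a second estimator for large $s\overline\omega$. Define $\hat H'$ by Eq.(\ref{est}) with $a=a_0$, and with a fixed $\kappa$ so negative that $Y\leq\omega/16$. Eqs.(\ref{bias}) and (\ref{var}) hold for it with $1/16$ in place of $\epsilon$. The bracket in Eq.(\ref{mse}) is then at most $1-\overline\omega/2+o(1/s)$.

For both estimators $s\overline\omega=[1+o(1)]\,\Xi$, where $\Xi=L\,\overline{(1-e^{-z/L})}$. So there is a constant $\Xi_0$, independent of $\epsilon$, such that for large $M$ the r.m.s.\ error of $\hat H'$ is below $(M/N)\beta/[L+c(\infty)]$ whenever $\Xi\geq\Xi_0$. For $\Xi\leq\Xi_0+1$ we have Eq.(\ref{upper}).

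Let $\chi$ be $0$ below $\Xi_0$, $1$ above $\Xi_0+1$, and linear in between. Clip both estimators to $[0,L]$ and use
\[
 [1-\chi(\hat\Xi)]\,\hat H+\chi(\hat\Xi)\,\hat H',\qquad \hat\Xi=L\,\overline{[1-(1-1/L)^n]} .
\]
We have $\E[\hat\Xi]=\Xi$. By Hoeffding's inequality, $|\hat\Xi-\Xi|\leq M^{-1/3}$ except with probability at most $2\exp(-2M^{1/3}/L^2)$. Both estimators always have r.m.s.\ error $O(M/NL)$, so replacing $\hat\Xi$ by $\Xi$ changes the error by $o(M/NL^2)$. By the triangle inequality the combination obeys Eq.(\ref{upper}) for all distributions, with $\Xi_0+1$ in place of $s\overline\omega$.

It remains to return to exactly $N$ points. Draw a Poisson number with mean $N-N^{3/4}$, and apply the estimator built for this mean to that many of the points. If there are not enough points, which has probability $O(e^{-\sqrt N/C})$, output $0$. Neither change affects Eq.(\ref{upper}).

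Taking the conditional expectation given $n_1,\dots,n_M$ does not increase the error. For $\lambda<\infty$ it leaves a constant plus a sum $\sum_i\tilde g(n_i)$, because the conditional law of the reduced count in box $i$ depends only on $n_i$. Absorbing $M\tilde g(0)$ into the constant gives the form stated after Eq.(\ref{main}). Letting $\epsilon\to0$ slowly, we obtain the upper bound in Eq.(\ref{main}).

\bigskip

For the lower bound we build two random distributions whose entropies differ, but which produce almost the same counts. Fix $\eta>\eta^*$, so that $\lambda_\eta<\lambda$. Fix $\epsilon>0$ with $\lambda_\eta+2\epsilon<\lambda$, and put now $\kappa=\kappa(\eta)+\epsilon$ and $s=L+\kappa$. By Eqs.(\ref{fit}) and (\ref{pairs}) there is an envelope with
\be
 |a(r)|\leq X_2(r),\qquad e^{-\kappa}|a(t+i/2)|^2\leq V_2(r). \label{dualfit}
\ee
Splitting the exponent in Eq.(\ref{env}) into even and odd parts, we write $a=\rho\,e^{2i\tau}$. The function $\rho=1+O(y^2)$ is even, equals $|a|$ on the real axis, and has Gaussian decay in the strip $|\im y|\leq1/2$. The function $\tau=O(y^3)$ is odd and is real on the real axis, and $\tau'$ is bounded in the strip. Define
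\be
 U(y)=sy+\tau(y),\qquad F(y)=\frac{U'(y)\,\rho(y)}{S(U(y))}.
\ee
Since $\im U=[s+O(1)]\im y$, for large $s$ the only poles of $F$ in the strip are the real points $y_j$ with $U(y_j)=U_j$. Their residues define a signed measure on $z\geq0$,
\be
 \mu=\sum_{j\in\mathbb Z}(-1)^j\alpha_j\,\rho(y_j)\,\delta_{sy_j^2}.
\ee

On the line $\im y=1/2$, Eq.(\ref{asy}) gives $F=2i\,a(y)e^{2isy}[1+O(1/s)]/sy^2$ uniformly. We integrate around the strip, closing the contour between distant poles, and use that $F$ is odd. For $f(z)=1$, $z$, or $P(n;z)$ we get
\be
 \int f\,d\mu=-\frac2{\pi s}\int_{\im y=1/2}f(sy^2)\,\frac{a(y)}{y^2}\,e^{2isy}\,[1+O(1/s)]\,dy. \label{line}
\ee
In particular $\int d\mu$ and $\int z\,d\mu$ are $O(e^{-s})$.

For $f=z\ln z$ we integrate around the right half of the strip. The horizontal sides give $O(e^{-s}\ln s)$. On the side $y=iv$ only the jump of the logarithm survives, as before. Substituting $U(iv)=iu$ and using Eq.(\ref{alpha}) and the exponential growth of $|S(iu)|$, we find
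\begin{align}
 \int z\ln z\,d\mu&=2s\int_0^{1/2}v^2|F(iv)|\,dv+O(e^{-s}\ln s)\nonumber\\
 &=\frac2s\int_0^{s/2+O(1)}\frac{u^2[1+O(u^2/s^2)]}{|S(iu)|}\,du+O(e^{-s}\ln s)=\frac\beta s+O(s^{-3}). \label{gap}
\end{align}
We now change the atom $\alpha_0$ at $z=0$ by $O(e^{-s})$, so that $\int d\mu=0$ exactly.

By Eq.(\ref{alpha}), for large $|j|$ the $y_j$ have spacing $\sim\pi/2s$, and $\alpha_j\sim1/2s^2y_j^2$. Riemann sums therefore give
\be
 \sum_j\alpha_jf(y_j)=\frac1s\int_0^\infty\frac{2f(r)}{\pi r^2}\,dr+o(1/s) \label{riemann}
\ee
for every fixed bounded, smooth and even $f$ with $f(0)=0$. Any fixed number of central terms contributes only $O(s^{-2})$.

Let $q=q_\eta+\epsilon e^{-r}$. Let $\nu$ be the sum of $|\mu|$ and of the image, under $z=sr^2$, of the measure
\[
 \frac1s\Big[q(r)-\frac{2\rho(r)}{\pi r^2}\Big]dr,\qquad r>0 .
\]
The bracket is integrable, and by Eq.(\ref{dualfit}) it is at least $\epsilon e^{-r}$. We apply Eq.(\ref{riemann}) to $\rho-1$, $y^2\rho$ and $y^6\rho$. With $\sum\alpha_j=1$, $q_\eta=k_0+k_1-\eta r^2q_\eta$ and Eq.(\ref{ints}), this gives
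\be
 Z\equiv\int d\nu=1+\frac{\epsilon-1-\eta\lambda_\eta+o(1)}s,\qquad
 \int z\,d\nu\to\lambda_\eta+2\epsilon,\qquad \int z^3d\nu=O(s^2). \label{Z}
\ee
Our two priors are the probability measures $\Pi_\pm=(\nu\pm\mu)/Z$.

Write $\mu_n=\int P(n;z)\,d\mu$ and $\nu_n=\int P(n;z)\,d\nu$. We claim that the squared Hellinger distance between the two laws of a single count satisfies
\be
 {\cal H}\equiv\frac1Z\sum_n\big(\sqrt{\nu_n+\mu_n}-\sqrt{\nu_n-\mu_n}\big)^2\leq\frac{2+o(1)}{Ms}. \label{hell}
\ee
Each term of the sum is at most $2\mu_n^2/\nu_n$, and it is $[1+o(1)]\mu_n^2/\nu_n$ if $\mu_n/\nu_n\to0$. To estimate $\mu_n$ we use Eq.(\ref{line}) and the identity
\be
 |e^{2isy}P(n;sy^2)|=e^{-s/2}P(n;s|y|^2)\qquad(\im y=1/2). \label{modulus}
\ee

First let $r=\sqrt{n/s}$ lie in a compact interval $I\subset(1/2,\infty)$. Near $z=n$ the atoms of $\mu$ have spacing $O(1)$, while $P(n;z)$ has width of order $\sqrt s$. Hence $\nu_n=[1+o(1)]\,q(r)/2s^2r$.

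The exponent in Eq.(\ref{line}) is now $s(2iy-y^2+2r^2\ln y)$. By Eq.(\ref{modulus}) its real part on the line is largest at $y=\pm t+i/2$. Its derivative vanishes there, and its second derivative has modulus $4st/r$ and negative real part. As in Eq.(\ref{saddle}), Laplace's method gives
\[
 \mu_{n+l}=\frac{e^{-s/2}}{s^2}\Big(\re\big[W'_ne^{2il\varphi_0}\big]+o(1)\Big),\qquad
 |W'_n|^2=\frac{4|a(t+i/2)|^2}{\pi^2r^5t}\leq e^\kappa\,\frac{k_1q_\eta}{r^2}.
\]
The inequality is Eq.(\ref{dualfit}). In particular $\mu_n/\nu_n\to0$. Averaging over blocks of integers as before, and using $dn=2sr\,dr$, we see that these $n$ contribute to ${\cal H}$ at most
\[
 [1+o(1)]\int_I\frac{k_1q_\eta}{2Ms^4r^2}\;\frac{2s^2r}q\;2sr\,dr\leq\frac{2+o(1)}{Ms}.
\]

For the remaining $n$, Eq.(\ref{modulus}) and the zero of $a$ at $i/2$ give
\[
 |\mu_n|\leq\frac{Ce^{-s/2}}s\int_{1/2}^\infty e^{-r^2}P(n;sr^2)\,dr,\qquad\text{while}\qquad
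 \nu_n\geq\frac\epsilon s\int_0^\infty e^{-r}P(n;sr^2)\,dr .
\]
Thus $\mu_n^2/\nu_n\leq(C/Ms)\int_{1/2}^\infty e^{-r^2}P(n;sr^2)\,dr$. The change made to the atom at $0$ adds only $O(e^{-2s})$ to this, at $n=0$. The sum over $\sqrt{n/s}\notin I$ is therefore at most
\[
 \frac C{Ms}\Big[\int_{(1/2,\infty)\setminus I}e^{-r^2}dr+o(1)\Big],
\]
with $C$ independent of $I$. Letting $I$ exhaust $(1/2,\infty)$ proves Eq.(\ref{hell}).

Now choose a sign at random, and draw $z_1,\dots,z_{M-1}$ independently from $\Pi_\pm$. Put $N'=N+N^{3/4}$. For either sign let $z_M=N'-(M-1)Z^{-1}\int z\,d\nu$, which is positive for large $M$ by Eq.(\ref{Z}). Define $p_i=z_i/\sum_jz_j$.

By Eq.(\ref{Z}) and Chebyshev's inequality, $\sum z_i$ and $\sum z_i\ln z_i$ are within $M^{2/3}$ of their means, except with probability $O(s^2M^{-1/3})$. Outside this exceptional event, $\sum z_i=N'+O(M^{2/3})$ and
\be
 H=H_0\mp\Delta+O(M^{2/3}L/N),\qquad \Delta=\frac{M-1}{N'Z}\int z\ln z\,d\mu, \label{Delta}
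\ee
where the number $H_0$ does not depend on the sign.

Draw independent Poisson counts with means $z_i$. Outside the exceptional event their total is at least $N$, except with probability $O(e^{-\sqrt N/C})$. In that case $N$ of the points, chosen at random, form an independent sample from $p$. Apply to them any estimator with worst-case r.m.s.\ error $R'$, and clip the result to $[H_0-\Delta,H_0+\Delta]$. If there are too few points, output $H_0$. This estimates the random number $H_0\mp\Delta$ with r.m.s.\ error at most $R'+o(\Delta/s)$.

On the other hand, let $P_\pm$ be the two joint laws of the counts. No estimator of $H_0\mp\Delta$ has a mean squared error below the mean posterior variance, which is
\[
 \Delta^2\sum\frac{2P_+P_-}{P_++P_-}\geq\Delta^2\Big[1-\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\Big]\geq\Delta^2(1-M{\cal H}).
\]
The last step uses that $P_\pm$ are product laws. By Eq.(\ref{hell}) we get $R'\geq\Delta\,[1-(1+o(1))/s]$. Inserting Eqs.(\ref{gap}), (\ref{Z}) and (\ref{Delta}) yields
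\be
 R(M,N)\geq\frac MN\,\frac\beta{L+\kappa(\eta)-\eta\lambda_\eta+2\epsilon+o(1)} .
\ee
Finally we let $\epsilon\to0$ and then $\eta\downarrow\eta^*$. Then $\kappa(\eta)-\eta\lambda_\eta\to c(\lambda)$, since either $\eta^*=0$ or $\lambda_{\eta^*}=\lambda$. This matches the upper bound and completes the proof of Eq.(\ref{main}).

\bigskip

The construction explains the transition. By Eq.(\ref{Z}), the hardest priors without a constraint on the mean ($\eta\to0$) use $2/3$ points per box. If more points are available, the surplus goes into one heavy box, where it is useless. If fewer are available, the priors must be thinned by the factor $1/(1+\eta r^2)$, and the problem becomes easier relative to $M/N$. From $\int r^4(k_0+k_1)=1/5$ one finds $c(\lambda)-c(\infty)\sim\frac52(\frac23-\lambda)^2$ as $\lambda\uparrow2/3$. From $\kappa(\eta)\sim2\sqrt\eta$ one finds $c(\lambda)\sim1/\lambda$ as $\lambda\to0$.

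The result has some limitations:
\begin{itemize}
\item Eq.(\ref{main}) is asymptotic. We have no rate for its $o(1)$, and we have not tested the estimator numerically.
\item It does not cover $N/M\to0$, nor $N$ of order $M^2/\ln^5M$ or larger.
\item The optimal estimator needs to know $M$, and its bias can have either sign. Eq.(\ref{onesided}) keeps a fixed sign, at the cost of a factor 2. For neither do we claim the decay $e^{-2z}$ of Eq.(\ref{G}), so $G_n$ remains a natural choice when all boxes are known to be well sampled.
\end{itemize}

To sum up, the bias bound $0.1407\,M/N$ of \cite{grass03} has been replaced by a bound on the total error which no estimator can improve in either of its first two terms. It sharpens the rate of \cite{wu,jiao} to relative accuracy $o(1/\ln M)$, shows that no $\ln\ln M$ correction occurs, and reveals a transition at $N/M=2/3$. For finite $N/M$ it also shows that the form of estimator used in \cite{grass03} needs only an additive constant to be optimal at this precision.

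\end{document}
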